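# Minimax Risk for Densities with Bounded Laplacian on a Region of the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimax $L_p$ risk for densities whose Laplacian is bounded in $L_p$ on a nontangentially accessible domain of the $d$-sphere or of $\mathbf R^d$, $d\ge2$. No boundary condition is imposed. We show that the risk tends to zero if and only if the harmonic measure of the domain passes an integral test. For $p$ below a critical value we determine the risk within a logarithmic factor. The factor is absent under a scale invariant condition on the harmonic measure, provided $(d,p)\neq(2,1)$. On a spherical cap the risk has order $n^{-2p/(d+4)}+n^{-1/d}+n^{-(d-p(d-1))}$ when $p<d/(d-1)$, and it is infinite otherwise. On a two-dimensional polygon the $L_1$ risk has order $n^{-1/3}$ if all angles exceed $\pi/2$, and otherwise it equals one for every sample size. Every $L_1$ rate $n^{-s}$, $0<s\le1/3$, occurs on some two-dimensional Lipschitz domain.

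**AMS 2000 subject classifications**

Primary: 62G07
Secondary: 62C20, 62H11, 31B25

**Key words and phrases**

density estimation, directional data, harmonic measure, integrated risk, Laplace operator, minimax risk, multifractal spectrum.

## 1 Introduction

We ask how well a density can be estimated on a region of the sphere when all that is known of its smoothness is a bound for its Laplacian. Directional observations are often confined to a region, such as a hemisphere, a latitude–longitude box, or an ocean basin. The Laplacian is the usual coordinate-free measure of roughness for such data.

Klemelä (2003) proved lower bounds for the integrated risk in two settings. On a bounded subset of $\mathbf R^d$ he constrained all partial derivatives of a given order. On the whole sphere he constrained only $\int|\Delta f|^p$, and obtained a bound of order $n^{-2p/(d+4)}$. Both bounds come from the same local construction. One might therefore expect this order also for the Laplacian class on a part of the sphere, or on a Euclidean rectangle.

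The answer turns out to depend on the shape of the region. On the whole sphere the only harmonic functions are constants. On a region they form an infinite-dimensional space, which is restricted only by positivity and by the total mass of a density. A bump near the boundary can be completed to a positive harmonic function, and the mass needed for this is proportional to the harmonic measure of the nearby boundary. Densities can thus hide mass where the harmonic measure is small.

Laplacian penalties on irregular regions were used by Ramsay (2002) and Wood, Bravington and Hedley (2008) in regression, and by Ferraccioli et al. (2021) for a log-density. Bertin, Klutchnikoff and Ouimet (2023) and Bertin and Klutchnikoff (2026) give pointwise minimax results on irregular domains. Their Hölder classes are defined by polynomial approximation and do not have a large null space. We know of no earlier minimax bounds for the class studied here.

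The closest analytic work concerns the integrability of positive superharmonic functions. Armitage (1971) found the critical exponent $d/(d-1)$ for a ball, and Maeda and Suzuki (1989) and Aikawa (1994) treated Lipschitz domains. The values of $p$ at which estimation breaks down in our examples are integrability thresholds of this kind. Our contribution is the statistical theory, and in particular the rates below these thresholds.

Sections 2 and 3 contain the definitions and the estimates for harmonic functions. All domains are nontangentially accessible, a class which includes Lipschitz domains and quasidiscs. In Section 4 we introduce an estimator and prove a necessary and sufficient condition for uniform consistency (Theorem 4.2). A consequence is that the minimax mean integrated squared error is infinite on every such domain.

In Section 5 we show that, for $p$ below a critical value, the risk lies between constant multiples of $n^{-2p/(d+4)}+\Phi_n$ and $n^{-2p/(d+4)}+\Phi_n\log n$. Here $\Phi_n$ is an explicit functional of the harmonic measure. Theorem 5.1 also gives conditions which remove the logarithm. We do not determine the rate at the critical value of $p$ in the cases where consistency is possible there.

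Section 6 gives exact orders for smooth domains and for polygons. For example, on a square or on a latitude–longitude box no estimator has smaller maximal $L_1$ risk than the function $0$, whereas on a regular pentagon the rate is $n^{-1/3}$. For rough boundaries and subcritical $p=1$, the exponent of the risk is read from the multifractal spectrum of the harmonic measure.

## 2 Basic Concepts

Let $\mathcal X$ be $\mathbf R^d$ or the unit sphere $S_d\subset\mathbf R^{d+1}$, $d\ge2$. We denote by $\mu$ its Lebesgue measure, by $\Delta$ its Laplace operator, by $|x-y|$ the geodesic distance, and by $B(x,r)$ an open ball. For a domain $\Omega$, let $\delta(x)$ be the distance from $x$ to $\partial\Omega$, and let $x^*$ be a measurably chosen nearest boundary point.

Throughout, $\Omega$ is *nontangentially accessible*. In $\mathbf R^d$ this means that $\Omega$ is bounded and that the following hold for some $M$ and $r_0$.

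(a) For $\xi\in\partial\Omega$ and $r\le r_0$, both $B(\xi,r)\cap\Omega$ and $B(\xi,r)\setminus\bar\Omega$ contain a ball of radius $r/M$. The centre of the first is denoted by $A(\xi,r)$.

(b) If $x,y\in\Omega$, $k\ge1$ and $|x-y|\le2^k\min\{\delta(x),\delta(y)\}$, then $x$ and $y$ are joined by a chain of at most $Mk$ overlapping balls in $\Omega$, each with radius comparable to its distance from $\partial\Omega$.

On the sphere we require that some stereographic projection maps $\Omega$ onto such a domain. Then (a) and (b) hold on the sphere too.

For $1\le p<\infty$ and $0<L<\infty$, put
$$
\mathbf F=\Big\{f:\Omega\to\mathbf R\ \Big|\ f\text{ density},\ \int_\Omega|\Delta f|^pd\mu\le L\Big\},\qquad
R_n=\inf_{\hat f}\sup_{f\in\mathbf F}\mathrm E_f\int_\Omega|\hat f-f|^pd\mu .
$$
The Laplacian is taken in the sense of distributions on $\Omega$. The infimum is over all estimators based on $n$ independent observations. Constants implied by $\lesssim$ and $\asymp$ may depend on $\Omega$, $p$, $L$ and the fixed choices made below, but not on $n$, on points, or on radii. Statements about orders in $n$ refer to large $n$.

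Fix $x_0\in\Omega$. Let $G$ be the Green function of $-\Delta$ on $\Omega$, and let $\omega^x$ be the harmonic measure with pole $x$. Write $\omega=\omega^{x_0}$ and $\omega(\xi,r)=\omega(B(\xi,r))$. We use the following facts from Jerison and Kenig (1982, Sections 4 and 5). In stereographic coordinates the spherical equation $\Delta u=0$ is uniformly elliptic and of divergence form, and for that case see Kenig (1994, Sections 1.3 and 1.4).

**(P1)** The limit $K(x,\eta)=\lim_{r\to0}\omega^x(B(\eta,r))/\omega(\eta,r)$ exists and is positive and harmonic in $x$. Every positive harmonic function has the form $u=\int K(\cdot,\eta)d\nu(\eta)$, where $\nu$ is a measure on $\partial\Omega$ of mass $u(x_0)$.

**(P2)** $\omega(\xi,2r)\lesssim\omega(\xi,r)$.

**(P3)** For some $\beta>0$, we have $\omega(\xi,s)\lesssim(s/r)^{d-2+\beta}\omega(\xi,r)$ when $s\le r\lesssim1$.

**(P4)** With $r=|x-\eta|$,
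$$
K(x,\eta)\asymp\frac{\delta(x)^{2-d}\,\omega(x^*,\delta(x))}{r^{2-d}\,\omega(\eta,r)^2}.
$$

The last two facts are written here without the Green function, using the standard estimate $G(A(\xi,r),x_0)\asymp r^{2-d}\omega(\xi,r)$ for small $r$. Thus (P3) is the Hölder decay of $G(\cdot,x_0)$ at the boundary. Fact (P4) is the boundary Harnack principle for $K(\cdot,\eta)$ and $G(\cdot,x_0)$, together with $K(A(\eta,r),\eta)\asymp1/\omega(\eta,r)$.

Comparison with the Green function of the complement of an exterior ball gives
$$
\sup_{|x-y|=\delta(y)/4}G(x,y)\lesssim\delta(y)^{2-d},\qquad\int_{B(y,\delta(y)/4)}G(\cdot,y)d\mu\lesssim\delta(y)^2. \tag{1}
$$
Also $\sup_y\int_\Omega G(\cdot,y)d\mu<\infty$.

We next discretize the boundary. Fix $j_0$ with $2^{-j_0}\le\min\{r_0,1/12\}$. For $j\ge j_0$, let $\mathcal Q_j$ be the family of balls $Q=B(\xi_Q,r_Q)$ with $r_Q=2^{-j}$, whose centres form a maximal $2^{-j}$-separated subset of $\partial\Omega$. Let $\mathcal Q=\bigcup_j\mathcal Q_j$ and
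$$
\omega_Q=\omega(Q),\qquad x_Q=A(\xi_Q,r_Q),\qquad B_Q=B(x_Q,r_Q/(2M)),
$$
$$
U_Q=\{x\in\Omega\mid r_Q/2<\delta(x)\le r_Q,\ |x-\xi_Q|\le2r_Q\}.
$$
The balls $B_Q$, $Q\in\mathcal Q$, have bounded overlap, and the sets $U_Q$ cover $\{\delta\le2^{-j_0}\}$. For a positive harmonic function $u$ write $u_Q=u(x_Q)$. By (b) and Harnack's inequality, $u\asymp u_Q$ on $U_Q\cup B_Q$.

For $Q\in\mathcal Q_j$ and $k\ge0$, let $\mathcal D_k(Q)$ be the set of $Q'\in\mathcal Q_{j+k}$ which meet $Q$. Then
$$
\#\mathcal D_k(Q)\gtrsim2^{k(d-1)},\qquad\sum_{Q'\in\mathcal D_k(Q)}\omega_{Q'}\lesssim\omega_Q. \tag{2}
$$
The second bound follows from bounded overlap and (P2). For the first, work in $\mathbf R^d$ or in the stereographic chart. Every segment joining the two balls in (a) meets $\partial\Omega$. Hence a projection of $\partial\Omega\cap Q$ contains a $(d-1)$-dimensional disc of radius comparable to $r_Q$, as in Badger (2012, Lemma 2.3). This also shows that $\partial\Omega$ has positive $(d-1)$-dimensional Hausdorff measure.

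All lower bounds will follow from a localized form of Assouad's lemma (see Tsybakov 2009, Chapter 2). As in Klemelä (2003, Theorem 5.1), each coordinate is charged only for the loss on its own set.

**Lemma 2.1** *Let $I$ be finite, and let $f_\epsilon\in\mathbf F$ for $\epsilon\in\{-1,1\}^I$. Let $E_i\subset\Omega$, $i\in I$, cover no point more than $m$ times. Suppose that, whenever $\epsilon$ and $\epsilon'$ differ only at $i$, we have $\int_{E_i}|f_\epsilon-f_{\epsilon'}|^pd\mu\ge\gamma_i$ and the laws of the two samples are within total variation distance $\tau$. Then*
$$
R_n\ge2^{-p}m^{-1}(1-\tau)\sum_{i\in I}\gamma_i .
$$

*Proof.* For such a pair, the two losses on $E_i$ add up to at least $2^{1-p}\gamma_i$. The minimum of the two laws has mass at least $1-\tau$. Thus the two expected losses on $E_i$ add up to at least $2^{1-p}(1-\tau)\gamma_i$. Average over $\epsilon$ and sum over $i$. □

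We will often use that the total variation distance between the samples is at most $n\|f_\epsilon-f_{\epsilon'}\|_1/2$.

## 3 Estimates for Harmonic Functions

Define
$$
J(\xi,t)=\int_0^t\frac{r^{d-1}}{\omega(\xi,r)^p}\,dr,\qquad\xi\in\partial\Omega,\quad0<t\le1 .
$$
We consider two conditions, each required for all $\xi\in\partial\Omega$ and $0<s\le r\le1$.

**(A)** $\omega(\xi,r)\gtrsim r^\alpha$ for some $\alpha<d/p$.

**(B)** $\omega(\xi,s)\gtrsim(s/r)^\alpha\omega(\xi,r)$ for some $\alpha<d/p$.

Condition (B) implies (A), and (A) implies $J(\xi,t)\lesssim t^{d-p\alpha}$.

**Lemma 3.1** *We have $K(x,\eta)\lesssim1/\omega(\eta,|x-\eta|)$, and the two sides are comparable when $|x-\eta|\lesssim\delta(x)$. Furthermore,*
$$
\int_{\Omega\cap B(\eta,t)}K(\cdot,\eta)^pd\mu\asymp J(\eta,t),\qquad\int_\Omega K(\cdot,\eta)^pd\mu\asymp J(\eta,1).
$$

*Proof.* The first assertion follows from (P2)–(P4). It gives the upper bounds for the integrals. For the lower bounds, integrate over the balls $B(A(\eta,r),r/(2M))$ with $r=2^{-i}\min\{t,r_0\}$, $i\ge0$, which have bounded overlap. □

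**Lemma 3.2** *Let $u$ be positive and harmonic in $\Omega$.*

*(i) For every $j$, $\sum_{Q\in\mathcal Q_j}u_Q\omega_Q\lesssim u(x_0)$.*

*(ii) Under (B), for every $\lambda>0$, the sum of $u_Q\omega_Q$ over all $Q\in\mathcal Q$ with $\lambda<u_Qr_Q^d\le2\lambda$ is $\lesssim u(x_0)$.*

*(iii) Under (B), $\int_{\Omega\cap B(\xi_Q,4r_Q)}u^pd\mu\lesssim u_Q^pr_Q^d$.*

*Proof.* Put $V_\xi(r)=r^{2-d}\omega(\xi,r)^2$. By (P2) and (P4),
$$
K(A(\xi,r),\eta)\,\omega(\xi,r)\asymp\frac{V_\xi(r)}{V_\xi(\max\{r,|\xi-\eta|\})}. \tag{3}
$$
By (P3), $V_\xi(s)/V_\xi(r)\lesssim(s/r)^\beta\omega(\xi,s)/\omega(\xi,r)$ for $s\le r$.

Fix $\eta$. For $k\ge0$, let $\mathcal Q_{i,k}$ consist of those $Q\in\mathcal Q_{i+k}$ for which $2^{-i}\le\max\{r_Q,|\xi_Q-\eta|\}<2^{-i+1}$. These families partition $\mathcal Q$, and $i$ is bounded below. The balls of $\mathcal Q_{i,k}$ have bounded overlap and lie in $B(\eta,2^{-i+2})$. Therefore (3) and (P2) give
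$$
\sum_{Q\in\mathcal Q_{i,k}}K(x_Q,\eta)\omega_Q\lesssim2^{-k\beta}\sum_{Q\in\mathcal Q_{i,k}}\frac{\omega_Q}{\omega(\eta,2^{-i})}\lesssim2^{-k\beta}. \tag{4}
$$
Summing over $i+k=j$ and integrating with respect to the measure $\nu$ of (P1) proves (i).

For (ii), note that the right side of (3) is increasing in $r$, up to a constant factor. By (P1), the same holds for $u(A(\xi,r))\omega(\xi,r)$. Keep $\eta$ fixed and put $z_i=u(A(\eta,2^{-i}))2^{-id}$ for $i\ge j_0$. Condition (B) gives
$$
z_{i'}\lesssim2^{-(i'-i)(d-\alpha)}z_i,\qquad i'\ge i. \tag{5}
$$
Suppose that some $Q\in\mathcal Q_{i,k}$ satisfies $\lambda<u_Qr_Q^d\le2\lambda$. A Harnack chain from $x_Q$ to $A(\eta,2^{-i})$ shows that $|\log(z_i/\lambda)|\lesssim k+1$. By (5), for a given $k$ this is possible for only $O(k+1)$ values of $i$. There are also boundedly many values $i<j_0$. By (4), the sum of $K(x_Q,\eta)\omega_Q$ over the balls in (ii) is thus $\lesssim\sum_k(k+1)2^{-k\beta}<\infty$. Integrate with respect to $\nu$.

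By Minkowski's inequality it suffices to prove (iii) for $u=K(\cdot,\eta)$. If $|\eta-\xi_Q|\le8r_Q$, Lemma 3.1 and (B) bound the integral by a multiple of $J(\eta,12r_Q)\lesssim r_Q^d\omega_Q^{-p}\asymp r_Q^du_Q^p$. Otherwise $|x-\eta|\asymp|x_Q-\eta|$ on $B(\xi_Q,4r_Q)$, and (P2)–(P4) give $u\lesssim u_Q$ there. □

The next lemma reduces the boundary behaviour of the whole class $\mathbf F$ to that of harmonic functions.

**Lemma 3.3** *For every $f\in\mathbf F$ there is a harmonic function $u\ge1$, with $u(x_0)\lesssim1$, such that the mean of $f$ over $B(x,\delta(x)/2)$ is at most $u(x)$ for all $x\in\Omega$.*

*Proof.* We have $\|\Delta f\|_1\lesssim1$, so the Green potential $v=G|\Delta f|$ satisfies $\|v\|_1\lesssim1$. The function $u_1=f+G\Delta f$ is harmonic, and $-u_1\le v$. A potential has no harmonic minorant which is positive somewhere, so $u_1\ge0$. Since $\|u_1\|_1\lesssim1$, the mean value property gives $u_1(x_0)\lesssim1$. Also $f\le u_1+v$.

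Fix $y$. By Lemma 3.1 and (P3), $K(x,y^*)\gtrsim\delta(y)^{2-d}$ whenever $\delta(x)\asymp\delta(y)$ and $|x-y|\lesssim\delta(y)$. By (1) and the maximum principle, $G(\cdot,y)\lesssim K(\cdot,y^*)$ outside $B(y,\delta(y)/4)$. If $B(x,\delta(x)/2)$ meets this ball, then $\delta(x)\asymp\delta(y)$ and $|x-y|\lesssim\delta(y)$. In that case (1) shows that the ball contributes $\lesssim\delta(y)^{2-d}\lesssim K(x,y^*)$ to the mean of $G(\cdot,y)$ over $B(x,\delta(x)/2)$.

Hence this mean is at most $CK(x,y^*)$ for all $x$, with a constant $C$. Take
$$
u=1+u_1+C\int_\Omega K(\cdot,y^*)|\Delta f(y)|\,d\mu(y). \qquad\square
$$

Finally, we construct the harmonic bumps for the lower bound.

**Lemma 3.4** *For each $Q\in\mathcal Q$ there are bounded harmonic functions $\psi_Q$ and $H_Q$ on $\Omega$ such that*
$$
\psi_Q(x_Q)=1,\qquad\|\psi_Q\|_1\lesssim r_Q^d,\qquad|\psi_Q|\le H_Q,\qquad H_Q(x_0)\lesssim\omega_Q .
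$$

*Proof.* Let $z$ be the centre of the exterior ball given by (a) for $Q$. Then $|x-z|\asymp r_Q+|x-\xi_Q|$ on $\bar\Omega$. Fix an integer $N>d$ such that $2^N$ exceeds the constant in (P2). Put $P(x)=\mathrm{Re}(x_1+ix_2)^N$.

In $\mathbf R^d$, choose coordinates with $z=0$ and $x_Q$ on the positive first axis. Let $\psi(x)=P(x)\|x\|^{2-d-2N}$, the Kelvin transform of $P$.

On $S_d$, choose coordinates with $z=e_{d+1}$ and $x_Q$ in the span of $e_1$ and $e_{d+1}$, with positive first coordinate. Let
$$
\psi(x)=P(x)\int_0^\infty t^{N+d-2}\|x-tz\|^{1-d-2N}dt .
$$
This is a superposition of translated Kelvin transforms in $\mathbf R^{d+1}$, and it is homogeneous of degree zero. Its restriction to $S_d\setminus\{z\}$ is therefore harmonic. On the sphere $\|x-tz\|^2=(1-t)^2+t\|x-z\|^2$, so the integral is comparable to $|x-z|^{2-d-2N}$.

In both cases $|\psi(x)|\lesssim|x-z|^{2-d-N}$ and $\psi(x_Q)\asymp r_Q^{2-d-N}$. Thus $\psi_Q=\psi/\psi(x_Q)$ satisfies
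$$
|\psi_Q(x)|\lesssim(1+|x-\xi_Q|/r_Q)^{-N},\qquad x\in\bar\Omega,
$$
which gives the bound for $\|\psi_Q\|_1$. Put $H_Q(x)=\int|\psi_Q|d\omega^x$. Then $|\psi_Q|\le H_Q$, and
$$
H_Q(x_0)\lesssim\sum_{k\ge0}2^{-kN}\omega(\xi_Q,2^kr_Q)\lesssim\omega_Q. \qquad\square
$$

## 4 Consistency

Let $h=n^{-1/(d+4)}$ and $\rho(x)=\min\{h,\delta(x)/2\}$. Let $N(x)$ be the number of observations in $B(x,\rho(x))$. Define
$$
\hat f(x)=\frac{N(x)\,I(N(x)\ge2)}{n\,\mu(B(x,\rho(x)))}. \tag{6}
$$
Near the boundary this is a thresholded ball average, and ball averages reproduce harmonic functions exactly. The estimator depends on $\Omega$ only through $\delta$, and it does not depend on $p$ or $L$.

**Lemma 4.1** *Let $p\le2$ and $f\in\mathbf F$, and let $u$ be as in Lemma 3.3. Then*
$$
\mathrm E_f\int_\Omega|\hat f-f|^pd\mu\lesssim n^{-2p/(d+4)}+\int_{\{\delta<2h\}}\min\Big\{u,\Big(\frac{u}{n\delta^d}\Big)^{1/2}\Big\}^pd\mu .
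$$

*Proof.* Let $\bar f(x)$ be the mean of $f$ over $B(x,\rho(x))$. Put $\Gamma(t)=\int_t^hds/\varsigma(s)$, where $\varsigma(s)$ is the area of a geodesic sphere of radius $s$. Green's formula gives, for almost every $x$,
$$
|\bar f(x)-f(x)|\le\int_{\Omega\cap B(x,h)}\Gamma(|x-y|)\,|\Delta f(y)|\,d\mu(y).
$$
The kernel is symmetric and has integral $O(h^2)$. Hence $\|\bar f-f\|_p\lesssim h^2$.

Let $N$ be binomial with mean $\lambda$, and put $N'=NI(N\ge2)$. If $\lambda\ge1$, then $\mathrm E(N'-\lambda)^2\le2\lambda+2\le4\lambda$. If $\lambda\le1$, then $\mathrm E(N'-\lambda)^2\le2\mathrm EN(N-1)+\lambda^2\le3\lambda^2$. Since $p\le2$, it follows that
$$
\mathrm E_f|\hat f-\bar f|^p\lesssim\min\{\bar f,(\bar f/(n\rho^d))^{1/2}\}^p .
$$
On $\{\delta\ge2h\}$ the function $\bar f$ has integral at most one. By Jensen's inequality this set contributes $\lesssim(nh^d)^{-p/2}=h^{2p}$. On $\{\delta<2h\}$ we have $\rho=\delta/2$ and $\bar f\le u$. □

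**Theorem 4.2** *Let $1\le p<\infty$.*

*(i) If $\sup_\xi J(\xi,t)\to0$ as $t\to0$, then $R_n\to0$.*

*(ii) Otherwise $\inf_nR_n>0$.*

*(iii) If $\sup_\xi J(\xi,1)=\infty$, then for every $n$ we have $R_n=1$ when $p=1$ and $R_n=\infty$ when $p>1$. This case occurs on every domain when $p\ge d/(d-1)$.*

*Proof.* We start with the last sentence. By Frostman's lemma (Mattila 1995, Theorem 8.8), $\partial\Omega$ carries a probability measure $\pi$ with $\pi(B(\xi,r))\lesssim r^{d-1}$. Fubini's theorem gives $\int\omega(\xi,r)d\pi(\xi)\lesssim r^{d-1}$. By Jensen's inequality,
$$
\int J(\xi,1)d\pi(\xi)\gtrsim\int_0^1r^{(d-1)(1-p)}dr,
$$
and this is infinite for $p\ge d/(d-1)$.

In case (i) we therefore have $p<2$. By Lemma 3.1, for any $t\le1$,
$$
\int_{\{\delta<2h\}}K(\cdot,\eta)^pd\mu\lesssim J(\eta,t)+\omega(\eta,t)^{-p}\mu\{\delta<2h\}.
$$
Letting first $h$ and then $t$ tend to zero, we see that the left side tends to zero uniformly in $\eta$. Now (i) follows from (P1), Minkowski's inequality and Lemma 4.1.

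The remaining proofs use only harmonic densities. Suppose first that $J(\cdot,1)$ is bounded but the condition of (i) fails. By Lemma 3.1, $\|K(\cdot,\eta)\|_1\asymp1$. Normalizing suitable kernels, we obtain harmonic densities $v_k$, bounded in $L_p$, and a number $b>0$ such that
$$
\liminf_{k\to\infty}\int_{\{\delta<t\}}v_k^pd\mu\ge b\qquad\text{for every }t>0. \tag{7}
$$

Suppose next that $J(\cdot,1)$ is unbounded. By (P1), Lemma 3.1 and Fatou's lemma, there are bounded positive harmonic functions $u_k$ with $u_k(x_0)=1$ and $\|u_k\|_p\to\infty$. Put $v_k=u_k/\|u_k\|_1$. If $p=1$, Harnack's inequality shows that $v_k\to0$ locally uniformly, so (7) holds with $b=1$.

*The case $p=1$.* Let $\gamma>0$. By (7) we can choose inductively a subsequence and disjoint layers $E_k=\{t_{k+1}\le\delta<t_k\}$ such that
$$
\int_{E_k}v_k\,d\mu\ge b-\gamma,\qquad\int_{E_{k+1}}v_k\,d\mu\le\gamma .
$$
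The integral of $|v_{2i}-v_{2i-1}|$ over $E_{2i-1}\cup E_{2i}$ is then at least $b-2\gamma$. If $b=1$, it is at least $2-4\gamma$, because then also $\int_{E_k}v_{k+1}d\mu\le\gamma$.

Let $f_\epsilon$ be the average of $l$ densities, the $i$th being $v_{2i-1}$ or $v_{2i}$ according to the sign $\epsilon_i$. Lemma 2.1 applies with the sets $E_{2i-1}\cup E_{2i}$ and $\tau=n/l$. Letting $l\to\infty$ and $\gamma\to0$, we get $R_n\ge b/2$, and $R_n\ge1$ if $b=1$. The estimator $0$ has risk one.

*The case $p>1$ with $J(\cdot,1)$ bounded.* A subsequence of $v_k$ converges locally uniformly to a harmonic function $v\in L_p$. By uniform integrability it converges in $L_1$, so $v$ is a density. By (7), $\liminf\|v_k-v\|_p^p\ge b$. Lemma 2.1 for the pair $v,v_k$ gives $R_n\ge2^{-p}b$.

*The case $p>1$ with $J(\cdot,1)$ unbounded.* The sequence $\|v_k\|_p$ is unbounded. Otherwise a fixed compact set would carry half the mass of each $v_k$. Harnack's inequality would then give $v_k(x_0)\gtrsim1$, and $\|u_k\|_p$ would be bounded.

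Let $f_0$ be the uniform density and $f_k=(f_0+v_k)/2$. Since $f_k\ge f_0/2$, Lemma 2.1 applies to this pair with $1-\tau=2^{-n}$. Thus $R_n\ge2^{-p-n}\|f_k-f_0\|_p^p$ for all $k$, and $R_n=\infty$. □

If $J(\cdot,1)$ is bounded, then $\omega(\xi,r)\gtrsim r^{d/p}$, so (A) holds for every smaller value of $p$. Consequently, on a given domain, every $p$ with at most one exception is covered either by Theorem 4.2(iii) or by condition (A). We turn to the latter case.

## 5 Rate of Convergence

For $t>0$ define
$$
\Phi_t=\sup\Big\{\sum_{Q\in\mathcal Q}a_Q^pr_Q^d\ \Big|\ 0\le a_Qr_Q^d\le\frac1t,\ \ \sum_{Q\in\mathcal Q}a_Q\omega_Q\le1\Big\}. \tag{8}
$$
One should think of $a_Q$ as the height of a bump near $Q$. When $t=n$, the first constraint says that a bump attracts only a bounded expected number of observations. The second says that there is enough mass to complete all the bumps to a harmonic density. Relaxing the constraints by a constant factor changes the supremum by at most a constant factor.

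**Theorem 5.1** *(i) Under (A),*
$$
n^{-2p/(d+4)}+\Phi_n\ \lesssim\ R_n\ \lesssim\ n^{-2p/(d+4)}+\Phi_n\log n .
$$

*(ii) Under (B), if $(d,p)\ne(2,1)$, then*
$$
R_n\asymp n^{-2p/(d+4)}+\Phi_n .
$$

*(iii) Under (B), if $(d,p)=(2,1)$ and $\Phi_n\lesssim n^{-s}$ for some $0<s<1/2$, then $R_n\lesssim n^{-1/3}+n^{-s}$.*

*All the upper bounds are attained by the estimator (6).*

### 5.1 Proof of the lower bound

The first term comes from the usual interior construction. Take a number $\asymp h^{-d}$ of smooth functions $\phi_i$, with disjoint compact supports in $\Omega$ of measure $O(h^d)$, such that
$$
\int\phi_i\,d\mu=0,\qquad|\phi_i|\le1,\qquad|\Delta\phi_i|\lesssim h^{-2},\qquad\int|\phi_i|^pd\mu\asymp h^d .
$$
For example, each $\phi_i$ can be the difference of two congruent radial bumps. For small $c$, the functions $\mu(\Omega)^{-1}+ch^2\sum_i\epsilon_i\phi_i$ belong to $\mathbf F$. Neighbouring ones have $\chi^2$ divergence $O(c^2h^{d+4})=O(c^2/n)$. Lemma 2.1 gives $R_n\gtrsim h^{2p}$.

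For the second term, let $\bar\psi_Q$ be the mean of $\psi_Q$ over $\Omega$. Since $|\bar\psi_Q|\lesssim r_Q^d$, we have $|\bar\psi_Q|\le1/2$ for all but finitely many $Q$. The exceptional balls contribute $O(n^{-p})$ to $\Phi_n$, and this is absorbed by the first term.

Let $(a_Q)$ be admissible in (8) with $t=n$, and supported on a finite set of the other balls. Put
$$
f_\epsilon=b_\epsilon+c\sum_Qa_Q(H_Q+\epsilon_Q\psi_Q),
$$
where the constant $b_\epsilon$ makes the integral equal to one. Every summand is nonnegative. By (A) and Lemma 3.1, $\sup_\eta\|K(\cdot,\eta)\|_1<\infty$. Hence $\|H_Q\|_1\lesssim H_Q(x_0)\lesssim\omega_Q$. The second constraint in (8) now shows that $b_\epsilon\ge0$ if $c$ is a small constant. Thus $f_\epsilon$ is a harmonic density.

Changing the sign $\epsilon_Q$ changes $f_\epsilon$ by $\pm2ca_Q(\psi_Q-\bar\psi_Q)$. This function has $L_1$ norm $\lesssim ca_Qr_Q^d\le c/n$, so we may take $\tau=1/2$ when $c$ is small. By the mean value property, $\psi_Q-\bar\psi_Q$ has mean at least $1/2$ over $B_Q$. Hence
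$$
\int_{B_Q}|\psi_Q-\bar\psi_Q|^pd\mu\gtrsim r_Q^d .
$$
Lemma 2.1 with the sets $B_Q$ gives $R_n\gtrsim\sum_Qa_Q^pr_Q^d$. Take the supremum over $(a_Q)$. □

### 5.2 Proof of the upper bounds

The functional $\Phi_n$ involves only bumps with about one observation or fewer. The next lemma lets it control larger bumps too, by subdividing them.

**Lemma 5.2** *Let $I\subset\mathcal Q$. For $Q\in I$, let $a_Q\ge0$ and integers $k_Q\ge0$ satisfy $\sum_Ia_Q\omega_Q\lesssim1$ and $na_Qr_Q^d\le2^{k_Qd}$. If either $r_Q$ or $k_Q$ is constant on $I$, then*
$$
\sum_{Q\in I}2^{-k_Q}a_Q^pr_Q^d\lesssim\Phi_n .
$$

*Proof.* Under either assumption, a given $Q'$ belongs to boundedly many of the sets $\mathcal D_{k_Q}(Q)$, $Q\in I$. Let $a'_{Q'}$ be the largest of the corresponding numbers $a_Q$, or zero if there are none. Then $a'_{Q'}r_{Q'}^d\le1/n$. By (2), $\sum a'_{Q'}\omega_{Q'}\lesssim1$ and
$$
\sum_{Q'}(a'_{Q'})^pr_{Q'}^d\gtrsim\sum_{Q\in I}2^{k_Q(d-1)}a_Q^p\,(2^{-k_Q}r_Q)^d. \qquad\square
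$$

Condition (A) forces $p<d/(d-1)\le2$, by Theorem 4.2. So Lemma 4.1 applies. Let $u$ be as in that lemma and put $m_Q=nu_Qr_Q^d$. Covering $\{\delta<2h\}$ by the sets $U_Q$, we see that it remains to bound
$$
S=\sum_{Q\in\mathcal Q}u_Q^pr_Q^d\min\{1,m_Q^{-p/2}\}.
$$

Assume (A) and fix $j$. For $Q\in\mathcal Q_j$, let $k_Q$ be the least nonnegative integer with $m_Q\le2^{k_Qd}$. Since $p/2\ge1/d$, we have $\min\{1,m_Q^{-p/2}\}\le2\cdot2^{-k_Q}$. By Lemmas 3.2(i) and 5.2, the family $\mathcal Q_j$ contributes $\lesssim\Phi_n$ to $S$.

Lemma 3.2(i) also gives $u_Q\lesssim1/\omega_Q$, and therefore
$$
\sum_{Q\in\mathcal Q_j}u_Q^pr_Q^d\lesssim\max_{Q\in\mathcal Q_j}r_Q^d\omega_Q^{-p}\sum_{Q\in\mathcal Q_j}u_Q\omega_Q\lesssim2^{-j(d-p\alpha)}.
$$
For a sufficiently large constant $C$, the families with $j>C\log n$ thus contribute $O(n^{-p})$ in total. This proves (i).

Assume now (B). For $i\ge0$, let $T_i$ be the sum of $u_Q^pr_Q^d$ over the balls with $2^i<m_Q\le2^{i+1}$. By Lemma 3.2(ii), the sum of $u_Q\omega_Q$ over these balls is $\lesssim1$. Lemma 5.2 with $k_Q=\lceil(i+1)/d\rceil$, and definition (8), give respectively
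$$
T_i\lesssim2^{i/d}\Phi_n,\qquad T_i\lesssim\Phi_{n2^{-i}}. \tag{9}
$$

It remains to treat the balls with $m_Q\le1$. For $j>j_0$, assign to each $Q\in\mathcal Q_j$ a parent in $\mathcal Q_{j-1}$ which contains $\xi_Q$. Since $u\ge1$, all balls of $\mathcal Q_{j_0}$ have $m_Q>1$ when $n$ is large. Thus a ball with $m_Q\le1$ has a nearest ancestor $Q'$ with $m_{Q'}>1$. Harnack's inequality gives $m_{Q'}\le C$ for a constant $C$, and we have $B_Q\subset B(\xi_{Q'},4r_{Q'})$. By the bounded overlap of the $B_Q$, Lemma 3.2(iii) and (9),
$$
\sum_{m_Q\le1}u_Q^pr_Q^d\lesssim\sum_{1<m_{Q'}\le C}u_{Q'}^pr_{Q'}^d\lesssim\Phi_n .
$$
Hence
$$
S\lesssim\Phi_n+\sum_{i\ge0}2^{-ip/2}T_i .
$$
If $(d,p)\ne(2,1)$, then $p/2>1/d$, and the first bound in (9) proves (ii).

In case (iii), $\Phi_t\le\sup_Qr_Q^2/\omega_Q\lesssim1$, so $\Phi_t\lesssim t^{-s}$ for all $t>0$. The second bound in (9) gives $S\lesssim n^{-s}\sum_i2^{-i(1/2-s)}\lesssim n^{-s}$. □

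## 6 Examples

### 6.1 Smooth boundaries

We first evaluate (8) in a model case.

**Lemma 6.1** *Let $p<d/(d-1)$, $\gamma_0=d-p(d-1)$ and $\sigma=\min\{1/d,\gamma_0\}$. Let $r_i\le1$ be dyadic numbers, with each value $r$ occurring $O(r^{1-d})$ times. If $0\le a_ir_i^d\le1/t$ and $\sum a_ir_i^{d-1}\lesssim1$, then $\sum a_i^pr_i^d\lesssim\min\{1,t^{-\sigma}\}$.*

*Proof.* Put $b_i=a_ir_i^{d-1}$. Then $a_i^pr_i^d=b_i^pr_i^{\gamma_0}$, so the sum is bounded. Let $t\ge1$. The terms with $r_i>t^{-1/d}$ contribute at most a multiple of
$$
\sum_{r>t^{-1/d}}r\,(tr^d)^{-p}\lesssim t^{-1/d},
$$
where $r$ runs over dyadic values. Since $\sum b_i\lesssim1$ and $b_i\le1/(tr_i)$, the other terms contribute at most a multiple of
$$
\max_{r\le t^{-1/d}}\min\{1,(tr)^{-1}\}^{p-1}r^{\gamma_0}.
$$
The maximum is attained at $r=1/t$ or at $r=t^{-1/d}$, where the values are $t^{-\gamma_0}$ and $t^{-1/d}$. □

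**Theorem 6.2** *Let $\Omega$ have a $C^2$ boundary, as a spherical cap or a Euclidean ball does. If $p\ge d/(d-1)$, then $R_n=\infty$. If $1\le p<d/(d-1)$, then*
$$
R_n\asymp n^{-2p/(d+4)}+n^{-1/d}+n^{-(d-p(d-1))}.
$$

*Proof.* The first assertion is in Theorem 4.2. For a $C^2$ boundary $\omega(\xi,r)\asymp r^{d-1}$, so (B) holds when $p<d/(d-1)$. Lemma 6.1 gives $\Phi_n\lesssim n^{-1/d}+n^{-\gamma_0}$.

Both terms are attained in (8). For the first, take $a_Q\asymp1$ for all balls of one radius $r\asymp n^{-1/d}$. For the second, take $a_Q\asymp r^{1-d}$ for a single ball of radius $r\asymp1/n$. Now apply Theorem 5.1(ii). When $(d,p)=(2,1)$, part (i) suffices, since $n^{-1/2}\log n\lesssim n^{-1/3}$. □

The three terms come from interior roughness, from oscillation along the whole boundary, and from a single boundary spike. For $d=3$ they dominate in turn, with changes at $p=7/6$ and $p=4/3$. For $d\ge5$ the whole-sphere order $n^{-2p/(d+4)}$ is not attained for any $p$.

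### 6.2 Polygons

Let $d=2$. By a polygon we mean a domain of the plane or of the sphere bounded by a Jordan curve made of finitely many $C^2$ arcs, with interior angles in $(0,2\pi)$.

**Theorem 6.3** *Let $\Omega$ be a polygon with smallest angle $\theta$, and put $\alpha=\max\{1,\pi/\theta\}$. If $1\le p<2/\alpha$, then*
$$
R_n\asymp n^{-p/3}+n^{-(2-p\alpha)/(2-\alpha)}.
$$
*If $p\ge2/\alpha$, then $R_n=1$ for $p=1$ and $R_n=\infty$ for $p>1$. In particular, for $p=1$ we have $R_n\asymp n^{-1/3}$ when $\theta>\pi/2$, and $R_n=1$ for all $n$ when $\theta\le\pi/2$.*

*Proof.* Let $v$ be the vertex nearest to $\xi$, and let $\theta_v$ be its angle. The behaviour of conformal maps on smooth arcs and at corners (Pommerenke 1992, Theorems 3.5 and 3.9) gives
$$
\omega(\xi,r)\asymp r\,(r+|\xi-v|)^{\pi/\theta_v-1}.
$$
If $p\ge2/\alpha$, then $J$ is infinite at the sharpest vertex or, when $\alpha=1$, on a side. Theorem 4.2(iii) then applies.

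Let $p<2/\alpha$ and $\gamma=(2-p\alpha)/(2-\alpha)$. Condition (B) holds with exponent $\alpha$. Choose a boundary point at which $\omega(\xi,r)\asymp r^\alpha$. A single ball near it, with $r^{2-\alpha}\asymp1/n$ and $a_Q\asymp r^{-\alpha}$, shows that $\Phi_n\gtrsim n^{-\gamma}$.

If $\alpha=1$, then $\omega_Q\gtrsim r_Q$, and Lemma 6.1 gives $\Phi_n\lesssim n^{-\sigma}$ with $\sigma=\min\{1/2,2-p\}$.

If $\alpha>1$, group the balls by their nearest vertex $v$ and by the dyadic number $\rho$ with $\rho/2<r_Q+|\xi_Q-v|\le\rho$. In such a group $\omega_Q\gtrsim r_Q\rho^{\alpha-1}$. Apply Lemma 6.1 to the radii $r_Q/\rho$ and the heights $\rho^\alpha a_Q$, with $t=ny$ and $y=\rho^{2-\alpha}$. The group contributes $\lesssim y^\gamma\min\{1,(ny)^{-\sigma}\}$ to (8). Now sum over $\rho$. If $p\ge3/2$, then $\gamma<\sigma$, and we get $\Phi_n\lesssim n^{-\gamma}$. If $p<3/2$, we get $\Phi_n\lesssim n^{-\gamma}+n^{-1/2}\log n$.

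In every case $\Phi_n\lesssim n^{-\gamma}+n^{-p/3}$, and Theorem 5.1(ii) applies when $p>1$. When $p=1$ we have $\gamma=1$ and $\Phi_n\log n\lesssim n^{-1/3}$, so part (i) suffices. □

### 6.3 Rough boundaries and the $L_1$ risk

Let $p=1$ and assume (A). The multifractal spectrum of the harmonic measure at negative moments is
$$
\tau(t)=\limsup_{j\to\infty}\frac1j\log_2\sum_{Q\in\mathcal Q_j}\omega_Q^{-t},\qquad t\ge0 .
$$
We have $d-1\le\tau(0)\le d$, and $0\le\tau(t')-\tau(t)\le\alpha(t'-t)$ for $t'>t$. Since $\alpha<d$, the equation $\tau(t)=dt$ has a unique positive root $t_*$.

**Theorem 6.4** *For $p=1$, under (A),*
$$
\limsup_{n\to\infty}\frac{\log R_n}{\log n}=-\min\Big\{\frac2{d+4},\frac1{1+t_*}\Big\}.
$$

*Proof.* Put $w_Q=r_Q^d/\omega_Q$ and $\mathcal N(\varepsilon)=\#\{Q\mid w_Q>\varepsilon\}$, which is finite by (A). For every $\varepsilon>0$,
$$
\min\{\varepsilon,\mathcal N(\varepsilon)/n\}\le\Phi_n\le\varepsilon+\mathcal N(\varepsilon)/n. \tag{10}
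$$
For the upper bound, apply the first constraint in (8) to the balls with $w_Q>\varepsilon$, and the second constraint to the others. For the lower bound, take $a_Qr_Q^d=\min\{1/n,\varepsilon/\mathcal N(\varepsilon)\}$ on the balls with $w_Q>\varepsilon$.

The series $\sum_Qw_Q^t$ converges for $t>t_*$ and diverges for $t<t_*$. If $t>t_*$, then $\mathcal N(\varepsilon)\lesssim\varepsilon^{-t}$, and (10) gives $\Phi_n\lesssim n^{-1/(1+t)}$. If $0<t<t_*$, then $\mathcal N(\varepsilon)\ge\varepsilon^{-t}$ for some arbitrarily small $\varepsilon$. For $n=\lfloor\varepsilon^{-1-t}\rfloor$ we then get $\Phi_n\gtrsim n^{-1/(1+t)}$. Apply Theorem 5.1(i). □

For polygons the $L_1$ risk either has order $n^{-1/3}$ or does not tend to zero. Our last result shows that all intermediate polynomial rates occur, even when the boundary has finite length.

**Theorem 6.5** *Let $d=2$ and $p=1$. For every $0<s<1/3$ there is a Lipschitz domain, in the plane or on the sphere, for which $R_n\asymp n^{-s}$.*

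*Proof.* Stereographic projection is conformal and locally bi-Lipschitz, so it suffices to construct the harmonic measure of a planar domain. Let $E$ be a Cantor set on the unit circle which carries a measure $\nu$ with $\nu(B(\zeta,r))\asymp r^{1/3}$ for $\zeta\in E$ and $r\le1$. For $5/12<\kappa<1/2$, define $\varphi$ on the unit disc by $\varphi(0)=0$ and
$$
\varphi'(z)=\int_E(1-\bar\zeta z)^{-\kappa-1/3}d\nu(\zeta).
$$
The argument of the integrand lies in $[-5\pi/12,5\pi/12]$. Therefore the same holds for $\arg\varphi'$, and $|\varphi'(z)|\asymp\operatorname{dist}(z,E)^{-\kappa}$.

Since $\kappa<2/3$, the map $\varphi$ extends continuously to the closed disc and is absolutely continuous on the circle. It is injective because $\mathrm{Re}\,\varphi'>0$ along every chord. On a short arc, the direction of the tangent $i\zeta\varphi'(\zeta)$ varies within an angle smaller than $\pi$. Thus the image $\Omega$ of the disc is a Lipschitz domain. Take $x_0=0$.

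For an arc $I$ of length $\ell$, put $\rho=\ell+\operatorname{dist}(I,E)$. The arc $\varphi(I)$ has harmonic measure $\ell/(2\pi)$ and length $r(I)\asymp\ell\rho^{-\kappa}$. For a subarc $I'$ of length $\ell'$ it follows that
$$
\ell'/\ell\lesssim r(I')/r(I)\lesssim(\ell'/\ell)^{1-\kappa}.
$$
This gives (B) with $\alpha=1/(1-\kappa)<2$. It also shows that the balls of $\mathcal Q$ correspond to the small dyadic arcs, with bounded multiplicity in both directions, in such a way that $r_Q\asymp r(I)$ and $\omega_Q\asymp\ell$. Hence $w_Q\asymp\ell\rho^{-2\kappa}$.

There are $O(\rho^{2/3}/\ell)$ dyadic arcs with given dyadic orders of $\ell$ and $\rho$. The inequality $w_Q>\varepsilon$ requires $\ell\gtrsim\varepsilon\rho^{2\kappa}$ and $\rho\gtrsim\varepsilon^{1/(1-2\kappa)}$. Summing first over $\ell$ and then over $\rho$, we obtain
$$
\mathcal N(\varepsilon)\lesssim\varepsilon^{-1}\sum_{\rho\gtrsim\varepsilon^{1/(1-2\kappa)}}\rho^{2/3-2\kappa}\lesssim\varepsilon^{-1/(3-6\kappa)}.
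$$
The arcs which meet $E$ and have $\ell\asymp\varepsilon^{1/(1-2\kappa)}$ give the reverse inequality. By (10), $\Phi_n\asymp n^{-s}$ with $s=(3-6\kappa)/(4-6\kappa)$. As $\kappa$ ranges over $(5/12,1/2)$, this exponent takes every value in $(0,1/3)$. Parts (i) and (iii) of Theorem 5.1 give $R_n\asymp n^{-s}$. □
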